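# The Critical Temperature of Cross-Validated Regression Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delete-one cross-validation is routinely used to choose among nonlinear models, but its guarantees rest on linearity, stability, or bounds on the size of the competing models. We determine when it needs none of these. Each model is an arbitrary prior on bounded functions. It is fitted by the posterior with the likelihood raised to a power $\beta$, and scored by the prediction error of a posterior draw. Least squares is the limit $\beta\to\infty$. There are three main results. (i) For small fixed $\beta$, delete-one cross-validation among any $M$ models attains a constant multiple of the best candidate's risk, plus $O((\ln M)/n)$. (ii) With Gaussian noise this holds if and only if $\beta<1/2$. For weak signals the optimal constant is exactly $1/(1-2\beta)$, against $1/(1-\beta)$ for prequential selection. For $\beta>1/2$, which includes ordinary Bayesian inference, cross-validation and WAIC can be almost surely inconsistent on a fixed list of models containing the truth. (iii) The resulting neural network estimator needs no cap on the number of hidden units and is order-universal at the rate $1/n$. The main tool is a Bernstein inequality for posterior draws that has no complexity term.

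**Keywords:** regression estimation, cross-validation, prequential model selection, tempered posteriors, oracle inequalities, neural networks, order-universality

## 1. Introduction

Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a pair $(X,Y)$ with $Y$ real. From the first $n$ pairs we wish to estimate $s(x)=E[Y\mid X=x]$, with loss
$$d^2(f,s)=\int[f(x)-s(x)]^2\,dP_X(x).$$
A countable list of models is available, and the data must decide among them.

Modha & Masry (1998) fitted each model by least squares and decided by prequential selection or delete-one cross-validation. Their risk bounds contain a term proportional to the expected dimension of the *selected* model. This term forces a cap on the dimension. For neural networks it leaves the rate near $n^{-1/2}$, even when $s$ is itself a small network. They asked whether such estimators can be order-universal, that is, as fast as an estimator that is told the true dimension. They also asked for rates for mixture estimators and for almost sure on-line rates. A more general question lies behind these: when can delete-one cross-validation be trusted to choose among arbitrary models?

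We answer it for a one-parameter family of fitting rules with least squares at one end. Model $m$ is a probability measure $\pi_m$ on a jointly measurable family of functions. For $\gamma>0$, its fit to $t$ observations is
$$\mu_{m,t}(df)\propto e^{-\gamma L_t(f)}\,\pi_m(df),\qquad L_t(f)=\sum_{i=1}^t[Y_i-f(X_i)]^2. \tag{1}$$
Under Gaussian noise of variance $\sigma^2$, this is the posterior with likelihood power $\beta=2\sigma^2\gamma$. The number $1/\beta$ is called the temperature. Write
$$R(\mu)=\int d^2(f,s)\,\mu(df),\qquad r_t(m)=E\,R(\mu_{m,t}),\qquad \bar r_n(m)=\frac1n\sum_{t=0}^{n-1}r_t(m).$$
Thus $R(\mu)$ is the error of a draw from $\mu$. By convexity it also bounds the error of the mean of $\mu$.

Our main contributions are an oracle inequality for arbitrary models (Theorem 2.1), its exact range of validity and leading constant (Theorems 2.2 and 3.1), and an order-universal cross-validated neural network estimator (Corollary 2.1).

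### 1.1. Prequential model selection

Following Dawid (1984), we may score a model by predicting each observation from its predecessors:
$$\mathrm{PREQ}(m,n)=\sum_{j=1}^n\int[Y_j-f(X_j)]^2\,\mu_{m,j-1}(df). \tag{2}$$
This form of the score appears in Grünwald (2012). It controls the normalizing constant in (1), so upper bounds on the risk follow from a known argument (Zhang, 2006). We include these bounds for comparison and show that their constant cannot be improved.

### 1.2. Cross-validation

Let $\mu_m^{(j)}$ be the measure (1) computed from all $n$ observations except the $j$-th. The delete-one score (Stone, 1974) of the randomized fitting rule is
$$\mathrm{CV}(m,n)=\sum_{j=1}^n\int[Y_j-f(X_j)]^2\,\mu^{(j)}_m(df). \tag{3}$$

Existing analyses do not give an oracle inequality for (3). Those for arbitrary learners have a remainder inversely proportional to the size of the validation set (van der Vaart, Dudoit, & van der Laan, 2006), which here is one. Li (1987) treats linear estimators. Stability arguments (Kearns & Ron, 1999; Bousquet & Elisseeff, 2002) need the influence of one observation to vanish, which can fail at fixed $\gamma$. Bayesian cross-validation and WAIC are in wide use (Vehtari, Gelman, & Gabry, 2017), but the theory of Watanabe (2010) concerns a fixed analytic model as $n\to\infty$.

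The closest tools come from the study of Gibbs posteriors. Localized PAC-Bayesian bounds (Catoni, 2007) and the bounds of Maurer, Mirzaei, & Pontil (2025) measure complexity through the fit at other temperatures. Lever, Laviolette, & Shawe-Taylor (2013) and Maurer (2024) give bounds free of the prior, but with an additive error that does not vanish at fixed $\gamma$. Theorem 4.1 removes that error. To our knowledge, Theorem 2.1 is the first oracle inequality with remainder of order $1/n$ for delete-one cross-validation over arbitrary nonlinear models.

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 presents the abstract inequality and all proofs.

## 2. Regression estimation at positive temperature

### 2.1. Prequential and cross-validated estimators

Let $Q$ be a strictly positive probability vector on the list of models, and let $\lambda>0$. Given a score $S(m)$, define weights $\hat w_m$ in either of two ways.

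- **Selection:** put all the weight on the first minimizer of $S(m)+\lambda^{-1}\ln(1/Q(m))$.
- **Mixture:** take $\hat w_m\propto Q(m)e^{-\lambda S(m)}$.

Set $\hat\mu_n=\sum_m\hat w_m\mu_{m,n}$ and $\hat s_n=\int f\,d\hat\mu_n$, so that $d^2(\hat s_n,s)\le R(\hat\mu_n)$. Superscripts $(p)$ and $(c)$ refer to the scores (2) and (3). For uniform $Q$ on a finite list, selection simply minimizes the score and refits on all the data. The results of this section hold for both kinds of weights.

**Assumption 2.1.** *$|Y|\le\xi$, and every function in every model is bounded by $\xi$.*

**Theorem 2.1.** *Let Assumption 2.1 hold, and let $0<\gamma\le\lambda=1/(128\xi^2)$. For all priors $\pi_m$ and all $n\ge2$:*

(prequential estimation)
$$E\,R(\hat\mu_n^{(p)})\le2\inf_m\Big\{\bar r_n(m)+\frac{128\xi^2}{n}\ln\frac1{Q(m)}\Big\}. \tag{4}$$

(cross-validated estimation)
$$E\,R(\hat\mu_n^{(c)})\le2\inf_m\Big\{r_{n-1}(m)+\frac{128\xi^2}{n}\ln\frac1{Q(m)}\Big\}. \tag{5}$$

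The proof is in Section 4.2.

*Remark 2.1 (no complexity term).* The benchmark in (5) is the actual risk of the best candidate. The other candidates may be infinite-dimensional, nonconvex, or able to interpolate the data. No model needs to contain $s$.

*Remark 2.2 (computation).* The measure $\mu_m^{(j)}$ is $\mu_{m,n}$ reweighted by $e^{\gamma[Y_j-f(X_j)]^2}$, a factor between $1$ and $e^{1/32}$. Hence (3) requires no refitting. Like global least squares, sampling from $\mu_{m,n}$ may still be hard.

### 2.2. Neural networks

Let $X\in[-1,1]^q$. Let $\phi$ be a Lipschitz sigmoid as in Assumption 2.4 of Modha & Masry (1998), such as the logistic function. Let $\tau_m$ be their weight bound, which is a constant times a power of $m$. Let $F_m$ consist of the networks
$$c_0+\sum_{j=1}^mc_j\,\phi(a_j\cdot x-b_j),$$
clipped to $[-\xi,\xi]$, whose $1+m(q+2)$ parameters are bounded in absolute value by $\max(m,\xi,\tau_m)$. Take $\pi_m$ uniform on this cube of parameters, and $Q(m)=1/(m(m+1))$ for all $m\ge1$.

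**Corollary 2.1.** *Let $|Y|\le\xi$ and $\gamma=\lambda=1/(128\xi^2)$. For $n\ge2$,*
$$E\,d^2(\hat s_n^{(c)},s)\le(\text{constant})\inf_{m\ge1}\Big\{\inf_{f\in F_m}d^2(f,s)+\frac{m\ln(mn)}n\Big\}. \tag{6}$$
*Moreover, $E\,d^2(\hat s_n^{(c)},s)=O(v_n)$ in the following cases, with constants that may depend on $s$ and $P_X$.*

(a) *If $s$ satisfies Barron's Fourier condition $\int\|w\|_1|\tilde s(w)|\,dw<\infty$, then $v_n=\sqrt{(\ln n)/n}$.*

(b) *If $\phi$ is real-analytic and $s$ is a finite network with $\sup|s|<\xi$, then $v_n=1/n$.*

*In either case, with $A_n=2+\sum_{k=2}^nv_k$, almost surely*
$$\frac1n\sum_{k=2}^n\Big\{[Y_{k+1}-\hat s^{(c)}_k(X_{k+1})]^2-[Y_{k+1}-s(X_{k+1})]^2\Big\}=o\Big(\frac{A_n\ln^2A_n}{n}\Big). \tag{7}$$

*Remark 2.3 (comparison with complexity regularization).* The estimator uses neither the value of the Fourier integral nor a cap on $m$. Part (b) is order-universality, without the factor $\ln n$ in the bound of Barron (1994). Sample splitting or Catoni's localized penalties can also remove that factor. The point here is that delete-one cross-validation does so. The proof of (b) uses the volume asymptotics of Watanabe (2009), which Wang & Yang (2026) also combine with PAC-Bayesian bounds.

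### 2.3. Gaussian noise and the critical temperatures

**Assumption 2.2.** *$Y=s(X)+\sigma\varepsilon$, where $\varepsilon$ is standard normal and independent of $X$. Every function in every model satisfies $|f-s|\le B\sigma$.*

**Theorem 2.2.** *Let Assumption 2.2 hold and let $\gamma=\beta/(2\sigma^2)$. For all priors $\pi_m$ and all $n\ge2$:*

(prequential estimation) *If $\beta<1$ and $\lambda=\gamma$, then*
$$E\,R(\hat\mu_n^{(p)})\le\frac{e^{B^2/8}}{1-\beta}\inf_m\Big\{\bar r_n(m)+\frac1{\lambda n}\ln\frac1{Q(m)}\Big\}. \tag{8}$$

(cross-validated estimation) *If $\beta<1/2$, $0<\eta<1-2\beta$, and $\lambda=\eta/(4\sigma^2)$, then*
$$E\,R(\hat\mu_n^{(c)})\le\frac{e^{2B+2B^2}}{1-2\beta-\eta}\inf_m\Big\{r_{n-1}(m)+\frac1{\lambda n}\ln\frac1{Q(m)}\Big\}. \tag{9}$$

The admissible ranges of $\beta$ do not depend on $B$. As $B,\eta\to0$, the leading constants tend to $1/(1-\beta)$ and $1/(1-2\beta)$. The next section shows that both ranges and both limits are exact.

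## 3. Lower bounds

Throughout this section $X$ is uniform on $[0,1]$, $s=0$, $Y=\varepsilon$ is standard normal and independent of $X$, and $\gamma=\beta/2$. Models are chosen by selection, with uniform $Q$.

### 3.1. Cross-validation

Besides (3), we consider three scores in common use. They are the *mean score*, the *logarithmic score* of Bayesian cross-validation, and WAIC:
$$\sum_j\Big[Y_j-\int f(X_j)\,d\mu_m^{(j)}\Big]^2,\qquad -2\sum_j\ln\int e^{-[Y_j-f(X_j)]^2/2}\,d\mu_m^{(j)},$$
$$-2\sum_j\ln\int e^{-[Y_j-f(X_j)]^2/2}\,d\mu_{m,n}+2\beta\sum_j\operatorname{Var}_{\mu_{m,n}}\big(\tfrac12[Y_j-f(X_j)]^2\big).$$

**Theorem 3.1.** *Let $\beta,\delta>0$, and let $c\in[0,1]$ satisfy $c>1-2\beta$. For every sufficiently small $B>0$ there are priors $\pi_0,\pi_1,\dots$, not depending on $n$, with the following properties. Each is uniform on finitely many functions bounded by $B$, and $\pi_0$ is the point mass at the constant $B\sqrt c$. Selection by (3) among $m=0,\dots,n$ gives, almost surely,*
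$$d^2(\hat s_n,s)\ge(1-\delta)B^2\quad\text{for all large }n. \tag{10}$$
*If $\beta>1/2$, the same holds for the mean score, the logarithmic score, and WAIC.*

Since $r_{n-1}(0)=cB^2$, the leading constant in (9) cannot be less than $1/(1-2\beta)$. No finite constant is possible for $\beta\ge1/2$. For $\beta>1/2$ we may take $c=0$. The regression function is then itself a candidate, yet the error stays bounded away from zero.

Could one score the posterior mean, instead of a draw, when $\beta$ is small? In general one cannot.

**Theorem 3.2.** *Let $0<\beta\le1/2$. There is $c>0$ such that, for all large $n$, some prior $\pi_1$ on functions bounded by $1$ has the following property. Selection by the mean score between $\pi_1$ and the point mass at $s$ gives $E\,d^2(\hat s_n,s)\ge c$.*

### 3.2. Prequential model selection

**Theorem 3.3.** *Let $\beta>0$ and $\max(0,1-\beta)<c\le1$. For every sufficiently small $B>0$ there are pairs of priors $\pi_0,\pi_1$ on functions bounded by $B$, depending on $n$, such that $\bar r_n(0)=cB^2$ and $E\,R(\hat\mu_n^{(p)})\to B^2$.*

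Thus $1/(1-\beta)$ is optimal in (8), and no finite constant is possible for $\beta\ge1$. Unlike (10), this lower bound concerns only posterior draws.

### 3.3. Discussion

*Remark 3.1 (comparison of the two methods).* On the evidence of simulations, Modha & Masry (1998) judged prequential selection more reliable than cross-validation. For $1/2<\beta<1$ the difference can be as large as possible. On the list of Theorem 3.1 with $c=0$, the prequential risk is $O((\ln n)/n)$ by (8), while cross-validation is inconsistent.

*Remark 3.2 (training loss).* The proofs show that (5) and (9) also hold for the score
$$\mathrm{TRAIN}(m,n)=\int L_n(f)\,\mu_{m,n}(df).$$
This score also rejects model $0$ in Theorem 3.1, by Lemma 4.1. In the worst case, therefore, deleting one observation improves neither the threshold nor the limiting constant. At $\beta=1/\ln n$, TRAIN is equivalent to the criterion WBIC of Watanabe (2013).

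*Remark 3.3 (the value $1/2$).* In a $D$-dimensional linear model with a flat prior, TRAIN equals the least-squares loss plus $\sigma^2D/\beta$. The critical value thus corresponds to Akaike's penalty $2\sigma^2D$. The same temperature occurs, as a sufficient condition for a different inequality, in Leung & Barron (2006).

*Remark 3.4 (scope).* Our positive results answer the questions of Modha and Masry for the tempered estimators (1). They do not cover the original least-squares estimators or their mixtures. The priors in the lower bounds are constructed for the purpose, and we do not claim that typical priors behave like them.

## 4. Abstract estimation framework and derivations

The argument has four steps.

1. Both predictive scores dominate the training loss. This is the idea of Lemmas 4.1 and 4.2 of Modha & Masry (1998), transferred to posteriors.
2. We replace their uniform deviation bound, which introduces the dimension, by a bound for one posterior draw. To prove it, we write the normalizing constant in (1) as a smoothed version of another positive function of the data. The ratio of the two has mean at most one.
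3. We pass from empirical to population quantities by conditioning on the draw. A similar device is used in differential privacy (Dwork et al., 2015).
4. The lower bounds for cross-validation use a posterior that concentrates on one spurious function, as in the random energy model (Derrida, 1981). Deleting one observation does not dislodge that function. Breiman (1996) discusses related effects of unstable fitting.

### 4.1. Abstract estimation framework

Let $Z_1,\dots,Z_n$ be i.i.d. with law $P$, and write $Pg=\int g\,dP$. Let $\Delta_\theta(z)$ be jointly measurable and let $\pi$ be any prior. Given the data, draw $\theta$ from
$$\mu(d\theta)\propto\prod_{i=1}^nw_\theta(Z_i)\,\pi(d\theta),\qquad w_\theta=e^{-\gamma\Delta_\theta}. \tag{11}$$
Expectations are over both the data and the draw.

**Theorem 4.1.** *Suppose $|\Delta_\theta|\le b$, $\gamma,\lambda>0$, and $\omega=(\gamma+2\lambda)b\le1/8$. Let $V_\theta=\operatorname{Var}_P\Delta_\theta$. Then*
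$$E\exp\Big\{\lambda\sum_{i=1}^n\big[P\Delta_\theta-\Delta_\theta(Z_i)\big]-\lambda(\gamma+\lambda)e^{14\omega}\,nV_\theta\Big\}\le1. \tag{12}$$

*Remark 4.1.* By (12), with probability at least $1-\delta$ the generalization gap of the draw is at most
$$(\gamma+\lambda)e^{14\omega}V_\theta+\frac{\ln(1/\delta)}{\lambda n}.$$
For losses in $[0,b]$, the Bernstein bound of Maurer (2024) tends to $2\gamma b\sqrt{V_\theta}+\gamma^2b^3$ as $n\to\infty$. It is the linear dependence on $V_\theta$ that gives fast rates. Subtracting a fixed function from every $\Delta_\theta$ leaves (11) unchanged, so $\Delta_\theta$ may be an excess loss. With other constants, the proof of Theorem 2.1 therefore applies to any bounded excess loss with $V_\theta\le vP\Delta_\theta$.

### 4.2. Derivations

For regression, write $Z_i=(X_i,Y_i)$ and $\Delta_f(Z)=[Y-f(X)]^2-[Y-s(X)]^2$. Then (1) is an instance of (11), and $P\Delta_f=d^2(f,s)$. By independence,
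$$E[\mathrm{CV}(m,n)-L_n(s)]=n\,r_{n-1}(m),\qquad E[\mathrm{PREQ}(m,n)-L_n(s)]=n\,\bar r_n(m). \tag{13}$$

**Lemma 4.1.** *We have $\mathrm{TRAIN}(m,n)\le\mathrm{CV}(m,n)$ and*
$$\mathrm{TRAIN}(m,n)\le-\frac1\gamma\ln\int e^{-\gamma L_n}\,d\pi_m\le\mathrm{PREQ}(m,n).$$

**Proof:** Put $\ell_j(f)=[Y_j-f(X_j)]^2$. The measure $\mu_{m,n}$ is $\mu_m^{(j)}$ reweighted by a decreasing function of $\ell_j$. Hence $\int\ell_j\,d\mu_{m,n}\le\int\ell_j\,d\mu_m^{(j)}$, and summing gives the first claim.

The middle quantity equals $\mathrm{TRAIN}(m,n)+\gamma^{-1}\mathrm{KL}(\mu_{m,n}\|\pi_m)$. It also equals $-\gamma^{-1}\sum_j\ln\int e^{-\gamma\ell_j}d\mu_{m,j-1}$, which is at most $\mathrm{PREQ}(m,n)$ by Jensen's inequality. □

**Lemma 4.2.** *Let $\kappa>0$. Suppose that for every $m$ the variable*
$$\mathcal E_m=\exp\{\lambda[\kappa nR(\mu_{m,n})-S(m)+L_n(s)]\}$$
*has mean at most one. Then both kinds of weights satisfy*
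$$\kappa n\,E\,R(\hat\mu_n)\le\inf_m\{E[S(m)-L_n(s)]+\lambda^{-1}\ln(1/Q(m))\}.$$

**Proof:** Let $\mathcal E=\sum_kQ(k)\mathcal E_k$. For every $m$,
$$\begin{aligned}\lambda\kappa nR(\hat\mu_n)&\overset{(a)}\le\lambda\sum_k\hat w_k[S(k)-L_n(s)]+\mathrm{KL}(\hat w\|Q)+\ln\mathcal E\\&\overset{(b)}\le\lambda[S(m)-L_n(s)]+\ln(1/Q(m))+\ln\mathcal E.\end{aligned}$$
Here (a) is the entropy inequality $\sum_k\hat w_k\ln\mathcal E_k\le\mathrm{KL}(\hat w\|Q)+\ln\mathcal E$. For (b), the selection weights minimize $\lambda\sum_kw_kS(k)+\mathrm{KL}(w\|Q)$ over point masses, and the mixture weights minimize it over all probability vectors. Finally, $E\ln\mathcal E\le0$. □

**Lemma 4.3.** *Let $U,U'$ be conditionally i.i.d. given a $\sigma$-field $\mathcal G$. Let $G>0$ with $G(U)$ integrable, and put $H(U)=E[G(U')\mid U]$. Then $E[G(U)/H(U)]\le1$.*

**Proof:** Let $g=E[G(U)\mid\mathcal G]$. Then $H(U)=E[g\mid U]$, so $1/H(U)\le E[1/g\mid U]$ by Jensen's inequality. Hence $E[G(U)/H(U)]\le E[G(U)/g]=1$. □

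Conditionally independent copies are used in a related way in the Monte Carlo tests of Besag & Clifford (1989).

**Lemma 4.4.** *Let $\mu^{(i)}$ be (11) with $Z_i$ deleted. Given $\theta$ and $(Z_j)_{j\ne i}$, the density of $Z_i$ with respect to $P$ is proportional to*
$$w_\theta(z)\Big/\int w_{\theta'}(z)\,\mu^{(i)}(d\theta').$$

**Proof:** The joint density with respect to $\pi\otimes P^n$ is $\prod_jw_\theta(z_j)/\int\prod_jw_{\theta'}(z_j)\,\pi(d\theta')$. Regard it as a function of $z_i$. □

By averaging, any constant bound on this density also holds for the density of $Z_i$ given $\theta,Z_1,\dots,Z_{i-1}$.

**Proof of Theorem 4.1:** We suppress $\theta$ in the notation. Put
$$a=-\gamma^{-1}\ln Pw,\qquad D=\Delta-a,\qquad\eta=2\lambda/\gamma.$$
Then $|D|\le2b$. Define
$$g=w+\eta(w-Pw)=w\,N(D),\qquad N(y)=1-\eta(e^{\gamma y}-1).$$
For $|y|\le2b$ we have $1-N(y)\le4\lambda b\,e^{2\gamma b}\le1/3$, and so $N(y)\ge e^{-8\lambda b}$. In particular $g>0$.

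Start from a sample with law $P^n$. Form $U$ and $U'$ from it independently, by keeping each coordinate with probability $(1+\eta)^{-1/2}$ and otherwise redrawing it from $P$. Given $U$, the coordinates of $U'$ are independent with laws $(\delta_{U_i}+\eta P)/(1+\eta)$. Since $Pg=Pw$, we get $E[g(U_i')\mid U]=w(U_i)$.

Apply Lemma 4.3 with $G(z)=\int\prod_ig(z_i)\,d\pi$. Then $H$ is the normalizing constant of (11). Writing $D_i=D(Z_i)$, we obtain
$$E\prod_iN(D_i)\le1. \tag{14}$$

The function $F=\ln N$ has $F(0)=0$, $F'(0)=-2\lambda$, and
$$-F''(y)=2\lambda(\gamma+2\lambda)\frac{e^{\gamma y}}{N(y)^2}\le2c\quad\text{for }|y|\le2b,\qquad c=\lambda(\gamma+2\lambda)e^{8\omega}.$$
Thus (14) gives
$$E\exp\Big\{-2\lambda\sum_iD_i-c\sum_iD_i^2\Big\}\le1. \tag{15}$$

The ratio in Lemma 4.4 lies in $[e^{-2\gamma b},e^{2\gamma b}]$, so the conditional density is at most $e^{4\omega}$. Also $cD^2\le4cb^2\le2e\omega^2\le\omega$. Therefore
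$$E[e^{cD_i^2}\mid\theta,Z_1,\dots,Z_{i-1}]\le1+e^{4\omega}P(e^{cD^2}-1)\le\exp\{ce^{5\omega}PD^2\}.$$
Successive conditioning yields $E\exp\{c\sum_iD_i^2-nce^{5\omega}PD^2\}\le1$. Combining this with (15) by the Cauchy–Schwarz inequality,
$$E\exp\Big\{-\lambda\sum_iD_i-\tfrac12n\lambda(\gamma+2\lambda)e^{13\omega}PD^2\Big\}\le1. \tag{16}$$

Finally,
$$0\le P\Delta-a=\gamma^{-1}\ln Pe^{-\gamma(\Delta-P\Delta)}\le\tfrac12\gamma e^{2\omega}V.$$
Since $V\le b^2$, it follows that $PD^2=V+(P\Delta-a)^2\le e^{\omega}V$. It also follows that $-D_i\ge P\Delta-\Delta(Z_i)-\frac12\gamma e^{2\omega}V$. Substituting these two bounds in (16) gives (12). □

**Proof of Theorem 2.1:** Take $b=4\xi^2$ and put $u=f-s$. Since $\operatorname{Var}(Y\mid X)\le\xi^2$,
$$P\Delta_f^2=E\,u(X)^4+4E[u(X)^2\operatorname{Var}(Y\mid X)]\le8\xi^2d^2(f,s). \tag{17}$$
Here $\omega\le3/32$, and $8\xi^2(\gamma+\lambda)e^{14\omega}\le e^{21/16}/8<1/2$. Theorem 4.1 gives
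$$E\int\exp\big\{\lambda[\tfrac n2d^2(f,s)-L_n(f)+L_n(s)]\big\}\,\mu_{m,n}(df)\le1.$$
By Jensen's inequality, the hypothesis of Lemma 4.2 holds with $\kappa=1/2$ for TRAIN. By Lemma 4.1 it holds for PREQ and CV. Now use (13). □

**Proof of Corollary 2.1:** We first bound $r_t(m)$ by the standard localization argument (Zhang, 2006; Catoni, 2007). Put $\Psi_m(y)=\int e^{-yd^2(f,s)}d\pi_m$ and $T(f)=L_t(f)-L_t(s)$. Jensen's inequality gives
$$\frac{\gamma t}4R(\mu_{m,t})\le\ln\int e^{\gamma td^2(f,s)/4-\gamma T(f)}d\pi_m-\ln\int e^{-\gamma T(f)}d\pi_m.$$
By (17), $Pe^{-\gamma\Delta_f}\le e^{-3\gamma d^2(f,s)/4}$, so the first logarithm has mean at most $\ln\Psi_m(\gamma t/2)$. The second logarithm is convex in $T$, so its mean is at least $\ln\Psi_m(\gamma t)$. Hence
$$r_t(m)\le\frac4{\gamma t}\ln\frac{\Psi_m(\gamma t/2)}{\Psi_m(\gamma t)}. \tag{18}$$

The side of the parameter cube and the Lipschitz constant of the parametrization are at most polynomial in $m$. So every sup-norm ball of radius $1/n$ centered in $F_m$ has prior mass at least $\exp\{-(\text{constant})\,m\ln(mn)\}$. Use this to bound the denominator of (18), and bound the numerator by one. Then (5) gives (6).

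For (a), we use Corollary 1 of Barron (1994), as applied by Modha & Masry (1998, Eq. (57)). It provides networks with $m$ units, inner weights bounded by $\tau_m$, outer weights bounded independently of $m$, and squared error $O(1/m)$. After clipping they belong to $F_m$ for large $m$. Take $m$ of order $\sqrt{n/\ln n}$ in (6).

For (b), fix $m$ so large that the cube contains parameters representing $s$. Let $K(\theta)$ be the squared $L^2(P_X)$ error of the unclipped network with parameter $\theta$. These networks are uniformly bounded and $\sup|s|<\xi$, so the clipped error lies between $c'K(\theta)$ and $K(\theta)$ for some $c'>0$.

The function $K$ is nonnegative, real-analytic near the cube, not identically zero, and has a zero in the cube. For any such function,
$$\int_{\text{cube}}e^{-yK(\theta)}d\theta\asymp y^{-\Lambda}(\ln y)^k\qquad(y\to\infty)$$
for some $\Lambda>0$ and integer $k\ge0$ (Watanabe, 2009, Chapter 7). Hence the ratio in (18) is bounded in $t$, and (5) gives (b).

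For (7), let $e_k$ be the $k$-th summand and $d_k^2=d^2(\hat s_k^{(c)},s)$. Since $\sum_kv_k/(A_k\ln^2A_k)<\infty$, the series $\sum_kd_k^2/(A_k\ln^2A_k)$ converges almost surely. By (17), the martingale differences $e_k-d_k^2$ have variances $O(v_k)$. Since $\sum_kv_k/A_k^2<\infty$, the series $\sum_k(e_k-d_k^2)/A_k$ also converges almost surely. Apply Kronecker's lemma to both series. □

**Proof of Theorem 2.2:** Rescale so that $\sigma=1$, and fix $m$. Put $u_i=(f-s)(X_i)$, $|u|^2=\sum_iu_i^2$, and
$$T=L_n(f)-L_n(s)=|u|^2-2\langle\varepsilon,u\rangle.$$

We begin with (9). Condition on the covariates and define
$$G(e)=\int\exp\Big\{(\beta+\eta)\langle e,u\rangle-\tfrac12\big[(\beta+\eta)^2+\beta(1-\beta)\big]|u|^2\Big\}\,d\pi_m.$$
Let $\varrho=\beta/(\beta+\eta)$. Form $U,U'$ by adding independent $N(0,(1-\varrho)I)$ vectors to a common $N(0,\varrho I)$ vector. Given $U$, the vector $U'$ is $N(\varrho U,(1-\varrho^2)I)$. Consequently
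$$H(e)=\int\exp\{\beta\langle e,u\rangle-\tfrac12\beta|u|^2\}\,d\pi_m,$$
which is the normalizing constant of the posterior. For $f$ drawn from $\mu_{m,n}$, Lemma 4.3 therefore reads
$$E\exp\{c|u|^2-\tfrac12\eta T\}\le1,\qquad c=\tfrac12\eta(1-2\beta-\eta). \tag{19}$$

Since $\beta<1/2$, the logarithm of the ratio in Lemma 4.4 is bounded in absolute value by $J=B|\varepsilon|+B^2/4$. Integrate out the noise. The conditional density of $X_i$ with respect to $P_X$ is at least
$$Ee^{-J}/Ee^{J}\ge e^{-2B-B^2},$$
because $Ee^{-B|\varepsilon|}\ge e^{-B}$ and $Ee^{B|\varepsilon|}\le e^{B+B^2/2}$. Also $1-e^{-cu_i^2}\ge cu_i^2e^{-B^2}$, since $c\le1$. Successive conditioning gives
$$E\exp\{ce^{-2B-2B^2}nd^2(f,s)-c|u|^2\}\le1. \tag{20}$$

Apply the Cauchy–Schwarz inequality to (19) and (20), then Jensen's inequality and Lemma 4.1. This verifies the hypothesis of Lemma 4.2 for CV, with $\lambda=\eta/4$ and $\kappa=(1-2\beta-\eta)e^{-2B-2B^2}$. Bound (9) follows from (13).

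For (8), put
$$\psi(f)=-\ln Pe^{-\beta\Delta_f/2}=-\ln Ee^{-\beta(1-\beta)(f-s)^2(X)/2}\ge\tfrac12\beta(1-\beta)e^{-B^2/8}d^2(f,s).$$
By Fubini's theorem, $E[H(\varepsilon)\int e^{n\psi}d\mu_{m,n}]=1$. By Lemma 4.1, $H(\varepsilon)\ge\exp\{-\frac\beta2[\mathrm{PREQ}(m,n)-L_n(s)]\}$. Jensen's inequality now verifies the hypothesis of Lemma 4.2 with $\lambda=\beta/2$ and $\kappa=(1-\beta)e^{-B^2/8}$. □

For the lower bounds, let $\rho_1,\rho_2,\dots$ be the Rademacher functions on $[0,1]$. They are orthonormal, and the variables $\rho_{ki}=\rho_k(X_i)$ are independent fair signs, independent of the noise.

Let $h$ be a measurable function, not almost everywhere zero, with $|h(e)|\le(\text{constant})|e|$. Put $h_i=h(\varepsilon_i)$ and
$$S_k=\sum_{i=1}^nh_i\rho_{ki},\qquad p_k=\frac{e^{S_k}}{\sum_{l\le N}e^{S_l}},\qquad I(\alpha)=E[\alpha h_1\tanh(\alpha h_1)-\ln\cosh(\alpha h_1)].$$
Differentiation shows that $I$ is strictly increasing on $[0,\infty)$ and that $I(\alpha)\le\alpha^2Eh_1^2/2$.

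**Lemma 4.5.** *Let $0<\alpha_0<\alpha_1<1$, $I(\alpha_0)<J_0<J_1<I(\alpha_1)$, and $0<\delta<1/2$. There is $p>0$ such that the following holds for almost every noise sequence, all large $n$, and all $N\in[e^{J_0n},e^{J_1n}]$. With conditional probability at least $p$ given the noise, there are $k\le N$ and $\alpha\in[\alpha_0,\alpha_1]$ such that*
$$p_k\ge1-\delta,\qquad\Big|\sum_i\varepsilon_i[\rho_{ki}-\tanh(\alpha h_i)]\Big|\le n^{3/4}. \tag{21}$$

**Proof:** We use exponential tilting, as in Bahadur & Ranga Rao (1960). Condition on the noise, and let $I_n$ be the empirical version of $I$. By the strong law and continuity, for large $n$ some $\alpha\in[\alpha_0,\alpha_1]$ solves $Ne^{-nI_n(\alpha)}=\sqrt n$.

Fix $k$. Under a law $P_\alpha$, let the signs $\rho_{ki}$ be independent with means $\tanh(\alpha h_i)$. Put $W_k=S_k-\sum_ih_i\tanh(\alpha h_i)$. The fair law satisfies
$$\frac{dP}{dP_\alpha}=\frac{\sqrt n}{N}e^{-\alpha W_k}. \tag{22}$$
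Under $P_\alpha$, $W_k$ is a sum of independent centered variables. Its variance is of exact order $n$, and the third absolute moments sum to $O(n)$, uniformly in $\alpha$. The Berry–Esseen theorem gives deterministic constants $C,L$ with two properties. Every unit interval has $P_\alpha$-probability at most $C/\sqrt n$. For each fixed $y$, the interval $[y,y+L]$ has $P_\alpha$-probability at least $2/\sqrt n$ when $n$ is large.

By (22), $P(j\le W_k<j+1)\le Ce^{-\alpha j}/N$ for every integer $j$. Choose $j_0>0$ with $\sum_{j\ge j_0}Ce^{-\alpha_0j}\le1/4$. With probability at least $3/4$, all $W_l$ with $l\ne k$ are below $j_0$. Since $\alpha\le\alpha_1<1$,
$$E\sum_{l\ne k}e^{W_l}1\{W_l<j_0\}\le\sum_{j<j_0}Ce^{1+(1-\alpha)j}\le C'$$
for a constant $C'$. Hence $\sum_{l\ne k}e^{W_l}\le4C'$ with probability at least $1/2$.

Choose $y>0$ with $4C'e^{-y}\le\delta$. By Hoeffding's inequality, the second condition in (21) fails with $P_\alpha$-probability $o(n^{-1/2})$. By (22), it holds together with $W_k\in[y,y+L]$ with $P$-probability at least $e^{-y-L}/N$. This event is independent of the other indices. So (21) holds for a given $k$ with probability at least $e^{-y-L}/(2N)$. These $N$ events are disjoint because $\delta<1/2$. □

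**Proof of Theorem 3.1:** Take $h(e)=\beta Be$ with $B\le1$. For a small $\delta_1>0$, set $\alpha_0=1-\delta_1$ and $\alpha_1=1-\delta_1/2$, and choose $J_0,J_1$ as in Lemma 4.5. Then $J_1<\beta^2B^2/2$.

Divide the Rademacher functions into disjoint blocks, the $m$-th of size $\lfloor e^{J_1m}\rfloor$. For $m\ge1$, let $\pi_m$ be uniform on the functions $B\rho_k$ in block $m$. Its posterior weights are the $p_k$ of that block. All statements below hold almost surely for large $n$, and constants in $O(\cdot)$ depend only on $\beta$.

*Uniform bounds.* The first $n$ blocks contain at most $ne^{J_1n}$ functions. Apply Hoeffding's inequality given the noise, using $n^{-1}\sum\varepsilon_i^2\to1$ and $n^{-1}\sum\varepsilon_i^4\to3$. A union bound and the Borel–Cantelli lemma give, for all $k\ne l$ in these blocks,
$$\Big|\sum_i\varepsilon_i\rho_{ki}\Big|\le\beta Bn,\qquad\Big|\sum_i\rho_{ki}\rho_{li}\Big|\le3\beta Bn,\qquad\Big|\sum_i\varepsilon_i^2\rho_{ki}\rho_{li}\Big|\le3\beta Bn. \tag{23}$$
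For a model $1\le m\le n$, define
$$M_i=\sum_kp_k\rho_{ki},\qquad\chi=\sum_kp_k^2,\qquad\Gamma=\frac1{nB}\sum_i\varepsilon_iM_i.$$
Its posterior mean has squared error $B^2\chi$. By (23), $\Gamma\le\beta$, and both $\sum_i(1-M_i^2)$ and $\sum_i\varepsilon_i^2(1-M_i^2)$ equal $n[1-\chi+O(B)]$.

*The scores.* Deleting observation $i$ tilts the posterior law of the sign $\rho_{ki}$ by $e^{-\beta B\varepsilon_i\rho_{ki}}$. The cumulants of a sign are bounded, so its mean becomes
$$M_i^-=M_i-\beta B\varepsilon_i(1-M_i^2)+O(B^2\varepsilon_i^2).$$
Now $\mathrm{CV}(m,n)-L_n(s)=\sum_i[B^2-2B\varepsilon_iM_i^-]$. The mean score subtracts $B^2\sum_i[1-(M_i^-)^2]$ from this. Expanding the logarithms to second order, the $i$-th excess term of both the logarithmic score and WAIC is
$$B^2-2B\varepsilon_iM_i+(2\beta-1)B^2\varepsilon_i^2(1-M_i^2)+O(B^3|\varepsilon_i|^3).$$
Consequently every score satisfies, uniformly in $1\le m\le n$,
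$$\frac{S(m)-L_n(s)}{nB^2}=1-2\Gamma+(2\beta-a)(1-\chi)+O(B). \tag{24}$$
Here $a=0$ for (3) and $a=1$ for the other three scores. In every case covered by the theorem, $2\beta-a>0$.

*The selected model.* Lemma 4.5, with $\delta_1$ in place of $\delta$, applies to a fixed positive fraction of the first $n$ blocks. These blocks are independent given the noise. By the Borel–Cantelli lemma, one of them satisfies (21).

For that block $\chi\ge1-2\delta_1$. By (21), its leading function has $(nB)^{-1}\sum_i\varepsilon_i\rho_{ki}\ge\alpha_0\beta-O(B)$. With (23), this gives $\Gamma\ge\beta-3\beta\delta_1-O(B)$. Its value in (24) is therefore at most
$$1-2\beta+10\beta\delta_1+O(B).$$
For model $0$, the left side of (24) tends to $c>1-2\beta$. Thus model $0$ is not selected when $\delta_1$ and $B$ are small. The selected model has $\Gamma\le\beta$, so (24) forces
$$(2\beta-a)(1-\chi)\le10\beta\delta_1+O(B).$$
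For small enough $\delta_1$ and $B$ this implies $\chi\ge1-\delta$, which is (10). □

**Proof of Theorem 3.2:** For a random variable $\zeta$ with $|\zeta|\le1$, put
$$W(e)=E\exp\{\beta(e\zeta-\zeta^2/2)\},\qquad h(e)=\tfrac12\ln\frac{W(e)}{W(-e)}.$$
Then $|h(e)|\le\beta|e|$. First take $\zeta=a\zeta_0$, where $\zeta_0$ is bounded and centered with $E\zeta_0^3<0$. A cumulant expansion gives
$$h(e)=\big(\tfrac16\beta^3e^3-\tfrac12\beta^2e\big)E\zeta^3+O(a^4(1+e^4)).$$
Hence $E[\varepsilon h(\varepsilon)]=\frac12\beta^2(\beta-1)E\zeta^3+O(a^4)>0$ for small $a>0$. It follows that $E[\varepsilon\tanh(\alpha h(\varepsilon))]>0$ for some small $\alpha\in(0,1)$.

Now add a small constant $z>0$ to $\zeta$, so that $E\zeta=z$, and redefine $h$ accordingly. By continuity there are $0<\alpha_0<\alpha_1<1$ with
$$\inf_{\alpha\in[\alpha_0,\alpha_1]}E[\varepsilon\tanh(\alpha h(\varepsilon))]>z. \tag{25}$$

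Choose $N$ as in Lemma 4.5. Let $\pi_1$ be the law of $\rho_k(x)\zeta(x)$, where $k$ is uniform on $\{1,\dots,N\}$ and $\zeta(x)$ equals independent copies of $\zeta$ on $n^3$ equal subintervals. With probability at least $1-1/n$, the $X_i$ lie in distinct subintervals. The posterior weights of $k$ are then the $p_k$. The delete-one mean prediction at $X_i$ is $zM_i^-$, where $M_i^-$ is the delete-one posterior mean of $\rho_{ki}$.

On the event (21), the leading function satisfies $|M_i^--\rho_{ki}|\le4\delta e^{2|h_i|}$. The law of large numbers holds uniformly in $\alpha$, since the summands are Lipschitz in $\alpha$. So (21) and (25) give $\sum_i\varepsilon_iM_i^-\ge n(z-C\delta)$ for large $n$, with $C$ independent of $\delta$. If $C\delta<z/2$, the mean score of $\pi_1$ minus $L_n(s)$ is at most
$$nz^2-2nz(z-C\delta)<0.$$
Thus $\pi_1$ is selected. Outside the occupied subintervals its posterior mean is $z\sum_kp_k\rho_k$, so its squared error is at least $z^2(1/4-n^{-2})$. All this occurs with probability at least $p/2$ for large $n$. □

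**Proof of Theorem 3.3:** We use a prior with a very diffuse component, as in Barron, Schervish, & Wasserman (1999). Choose $c_1$ with $\max(0,1-\beta)<c_1<c$. Let $\pi_0$ be the point mass at the constant $B\sqrt c$. Let $\pi_1$ have two components: the constant $B\sqrt{c_1}$, and the random function with independent fair values $\pm B$ on $n^3$ equal subintervals.

With probability tending to one, the $X_i$ lie in distinct subintervals. Observation $i$ then adds to the log-odds of the second component the amount
$$\ln\cosh(\beta B\varepsilon_i)-\tfrac12\beta B^2(1-c_1)-\beta B\sqrt{c_1}\,\varepsilon_i.$$
Its mean is $g=\frac12\beta B^2(\beta-1+c_1)+O(B^4)$, which is positive for small $B$. Take prior log-odds $-gn+n^{2/3}$.

By Kolmogorov's inequality, with probability tending to one, the log-odds are at most $-n^{2/3}$ at all times up to $n-3n^{2/3}/g$, and at least $n^{2/3}/2$ at time $n$. Each of the remaining $O(n^{2/3})$ excess prediction errors is at most $B^2+2B|\varepsilon_i|$ in absolute value. Hence
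$$\mathrm{PREQ}(1,n)-L_n(s)=nc_1B^2+o_P(n),\qquad\mathrm{PREQ}(0,n)-L_n(s)=ncB^2+o_P(n).$$
Model $1$ is selected with probability tending to one, and $R(\mu_{1,n})\to B^2$ in probability. Bounded convergence completes the proof. □
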